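# Optimal Shared Linear Auto-Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a linear encoder is scored by the error of its best decoder, then one encoder might serve $m$ unrelated data sets, each fitting its own decoder. We compare such a *shared* encoder with the rank-$k$ PCA of each data set and ask:

(i) With only $k$ features, how much more information must be lost?

(ii) How many features does it take to lose no more than PCA?

The worst-case answer to (i) is a factor of exactly $\csc^2(\pi/2m)$, for every $k$. It is attained by an encoder that reads $O(mk)$ variables, and a polynomial-time algorithm comes arbitrarily close. The answer to (ii) is $(1+o(1))k\sqrt m$ as $m\to\infty$, whereas concatenating the PCA encoders takes $km$ features. In between, with $k+s$ features and $s\ge m$, the factor is $\Theta(\min\{m,1+k/s\})$.

## 1 Introduction

A linear auto-encoder has two parts. The encoder $H\in\mathbb R^{d\times p}$ turns a data point into $p$ features, and the decoder rebuilds the point from them. Magdon-Ismail and Boutsidis (2015) argued that the encoder should be judged on its own, with the decoder left free.

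**Definition 1 (Information loss; Magdon-Ismail and Boutsidis).** For a data matrix $X\in\mathbb R^{n\times d}$,
$$\ell(H,X)=\min_{G\in\mathbb R^{p\times d}}\|X-XHG\|_F^2 .$$

For $p=k$, principal components analysis (PCA) attains the smallest possible loss, $\|X-X_k\|_F^2$, where $X_k$ is the best rank-$k$ approximation of $X$. Magdon-Ismail and Boutsidis showed that, in the worst case, an encoder must read $\Theta(k/\varepsilon)$ variables to come within a factor $1+\varepsilon$ of it.

Freeing the decoder raises another question. Suppose that $m$ laboratories record the same $d$ variables on very different populations. The features are built into an instrument and must be the same everywhere. The decoder is only a regression, which each laboratory can fit for itself. Can one encoder be good for all of them?

With a common decoder, fewer than $mk$ features guarantee no finite factor. To see this, place the data sets on disjoint variables and make each very close to rank $k$. The row space of the decoder must then nearly contain $mk$ orthogonal directions. With separate decoders, $k$ features turn out to be enough.

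**Definition 2 (Price of sharing).** Let $X^{(1)},\dots,X^{(m)}$ be real matrices with $d$ columns and rank greater than $k$, and let $\tau_i=\|X^{(i)}-X^{(i)}_k\|_F^2$. The *relative loss* of $H$ on data set $i$ is $\ell(H,X^{(i)})/\tau_i$. For $p\ge k$,
$$\rho(k,p,m)=\sup\ \inf_{H\in\mathbb R^{d\times p}}\ \max_i\ \frac{\ell(H,X^{(i)})}{\tau_i},$$
where the supremum is over all such matrices, of all dimensions.

> **Problem: Optimal shared encoder**
>
> Given $X^{(1)},\dots,X^{(m)}$, a rank $k$ and tolerances $\varepsilon_i\ge0$, find one encoder $H$, with as few features as possible, such that
> $$\ell(H,X^{(i)})\le(1+\varepsilon_i)\,\tau_i\qquad\text{for all } i.$$

### 1.1 Notation

Throughout, $m\ge2$, and $s=p-k$ is the number of extra features. A matrix is *orthonormal* if its columns are. The orthonormal matrix $V_i\in\mathbb R^{d\times k}$ holds the top $k$ right singular vectors of $X^{(i)}$. We put $E_i=X^{(i)}(I-V_iV_i^T)$, so that $\tau_i=\|E_i\|_F^2$.

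We write $\sigma_j(A)$ for the $j$th largest singular value, $A^\dagger$ for the pseudo-inverse, $P_K$ for the orthogonal projector onto a subspace $K$, and $e_j$ for the standard basis vectors. The *combined sparsity* of $H$ is its number of non-zero rows. Running times count real-arithmetic operations, with the SVD as a primitive.

### 1.2 Outline of Results

**The Exact Price with $k$ Features.** Positive tolerances $\varepsilon_1,\dots,\varepsilon_m$ can be met on every input with $k$ features if and only if
$$\sum_{i=1}^m\arctan\frac1{\sqrt{\varepsilon_i}}\le\frac\pi2 \tag{1}$$
(Theorems 9 and 11). For two data sets this reads $\varepsilon_1\varepsilon_2\ge1$. Equal tolerances give
$$\rho(k,k,m)=\csc^2\frac{\pi}{2m}.$$
The price is $2$ for two data sets, $4$ for three, and asymptotically $4m^2/\pi^2$. It does not depend on $k$.

**Optimal Sparsity.** Whenever (1) holds, combined sparsity $O(mk+k/\min_i\varepsilon_i)$ suffices, and this order is necessary. So the exact price is attained with $O(mk)$ variables.

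**Algorithm and Hardness.** A local search comes within any fixed factor greater than $1$ of $\csc^2(\pi/2m)$ in expected polynomial time (Theorem 9). Approximating the best shared encoder of a given input within $m^{2-\eta}$ is NP-hard for every fixed $\eta>0$ (Theorem 12).

**Extra Features.** For all $s\ge m$, the price is $\Theta(\min\{m,1+k/s\})$. When $m\ll s\ll k/m$, it is $(1+o(1))m$. It first equals $1$ at $(1+o(1))k\sqrt m$ features as $m\to\infty$, uniformly in $k$ (Corollary 16).

### 1.3 Discussion of Related Work

**PCA for Several Groups.** Fair and worst-case PCA (Samadi et al., 2018; Song et al., 2024; Fries et al., 2026) look for one projection for all groups. The decoder is then shared too, so the example above rules out our kind of guarantee.

The closest formulation is the fair column subset selection of Matakos, Ordozgoiti and Thejaswi (2023). It has our objective, with $m=2$ and features that are single variables. They observe that fewer than $2k$ such features can have unbounded relative loss. Our $mk$ lower bound on sparsity is their example with $m$ blocks.

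**Random Encoders.** A Gaussian encoder serves any data set without seeing it. For $s\ge2$, its expected relative loss is at most $1+k/(s-1)$ (Halko, Martinsson and Tropp, 2011). Kressner and Lam (2024) use one such matrix for a whole family of inputs. This bound grows with $k$ and always exceeds $1$.

Sharper single-matrix analyses (Dereziński et al., 2020; Epperly and Webber, 2026) take into account that extra features also recover part of the PCA residual. Theorem 14 exploits that effect inside the joint principal subspace of the data sets.

**Plank and Zone Theorems.** For $k=1$, Theorem 5 is the zone theorem conjectured by Fejes Tóth and proved by Jiang and Polyanskii (2017). Our proof adapts the polynomial method of Ortega-Moreno (2021) and Zhao (2022). It also borrows from Glazyrin, Karasev and Polyanskii (2021) the idea of cutting a wide zone into thin ones. To pass from lines to subspaces, we use determinants along rank-one rotations, which keeps the degree independent of $k$.

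**Theoretical Guarantees.** We know of no earlier bound on $\rho(k,k,m)$ that is independent of $k$. Nor do we know of an earlier guarantee that matches all $m$ PCAs with $o(mk)$ features.

## 2 Optimal Shared Linear Encoder

We first find a subspace that is far from orthogonal to each of $m$ given subspaces. We then turn it into a sparse encoder and prove matching lower bounds.

### 2.1 A Zone Theorem for Subspaces

**Lemma 3 (Bernstein–Szegő; see Borwein and Erdélyi, 1995, Section 5.1).** *A real trigonometric polynomial $f\not\equiv0$ of degree at most $n$ satisfies $f'^2+n^2f^2\le n^2\|f\|_\infty^2$. Hence $\arcsin(|f|/\|f\|_\infty)$ is $n$-Lipschitz.*

We apply this along the following curve. Let $V\in\mathbb R^{d\times k}$ and $H\in\mathbb R^{d\times p}$ be orthonormal, with $\sigma_k(V^TH)=\sin\theta$ and $0\le\theta<\pi/2$. Take unit singular vectors $u,z$ with $V^THz=u\sin\theta$ and $H^TVu=z\sin\theta$, and set
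$$h=Hz,\qquad y=\frac{Vu-h\sin\theta}{\cos\theta},\qquad h(t)=h\cos t+y\sin t .$$
The *rotation of $H$ towards $V$* is $H(t)=H(I-zz^T)+h(t)z^T$.

**Lemma 4.** *The vector $y$ has unit norm, $H^Ty=0$ and $V^Ty=u\cos\theta$. The matrix $H(t)$ is orthonormal, and*
$$V^TH(t)z=u\sin(\theta+t),\qquad H(t)^TVu=z\sin(\theta+t).$$

*Proof.* The projection of the unit vector $Vu$ onto the range of $H$ is $h\sin\theta$. So $y$ is a unit vector orthogonal to that range, and $H(t)$ is orthonormal. Also $V^Ty=u(1-\sin^2\theta)/\cos\theta$. The two identities follow from the addition formula for the sine. ∎

**Theorem 5 (Zone theorem for subspaces).** *Let $V_1,\dots,V_m\in\mathbb R^{d\times k}$ be orthonormal, and let $\alpha_i>0$ satisfy $\sum_i\alpha_i\le\pi/2$. There is an orthonormal $H\in\mathbb R^{d\times k}$ with $\sigma_k(V_i^TH)\ge\sin\alpha_i$ for all $i$.*

*Proof.* By compactness, we may assume $\sum_i\alpha_i<\pi/2$. Put $n_i=\lceil\alpha_i/(2\delta)\rceil$ and $n=\sum_in_i$, with $\delta>0$ so small that $2n\delta<\pi/2$. Let $\phi_j=(2j-1)\delta$ and
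$$\Phi(H)=\prod_{i=1}^m\prod_{j=1}^{n_i}\det\big(V_i^THH^TV_i-\sin^2\phi_j\,I\big).$$
Each factor is a real-analytic function on the Grassmannian, which is connected, and it is non-zero at $H=V_i$. Hence $\Phi\not\equiv0$. Let $H$ maximize $|\Phi|$.

Suppose that $\sigma_k(V_i^TH)=\sin\theta$ with $0\le\theta<\alpha_i$. Rotate $H$ towards $V_i$ and put $f(t)=\Phi(H(t))$. We have
$$H(t)H(t)^T=HH^T-hh^T+h(t)h(t)^T .$$
Since $\det(A+bb^T)=\det A+b^T\operatorname{adj}(A)\,b$, each factor of $f$ has degree at most $2$ in $(\cos t,\sin t)$. So $f$ has degree at most $2n$, and $|f(0)|=\|f\|_\infty$.

As $\theta<2n_i\delta$, some $j\le n_i$ has $|\phi_j-\theta|\le\delta$. By Lemma 4, $\sin^2(\theta+t)$ is an eigenvalue of $V_i^TH(t)H(t)^TV_i$, so $f(\phi_j-\theta)=0$. Thus $\arcsin(|f|/\|f\|_\infty)$ falls from $\pi/2$ to $0$ within distance $\delta$. Lemma 3 gives $\pi/2\le2n\delta$, a contradiction. ∎

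### 2.2 Shared Encoders from Principal Angles

Apart from its negative term, the next bound is standard (Halko et al., 2011; Boutsidis, Drineas and Magdon-Ismail, 2014). That term is needed in Section 3.2.

**Lemma 6.** *Let $V\in\mathbb R^{d\times k}$ be orthonormal and $E=X(I-VV^T)$.*

*(i) Suppose the columns of $Z$ lie in the range of $H$ and $V^TZ=I$. Let $K$ be a subspace of the range of $H$ that is orthogonal to $V$. Then*
$$\ell(H,X)\le\|E\|_F^2+\|EZ\|_F^2-\|EP_K\|_F^2 .$$

*(ii) Suppose $H$ is orthonormal and $\sigma_k(V^TH)^2\ge1/(1+\varepsilon)$. Then $Z=H(V^TH)^\dagger$ satisfies $V^TZ=I$, and $\|BZ\|_F^2\le\varepsilon\|B\|_F^2$ whenever $BV=0$.*

*Proof.* (i) The matrix $ZV^T+P_K$ has the form $HG$, and
$$X-X(ZV^T+P_K)=E(I-P_K)-EZV^T .$$
The rows of the first term are orthogonal to $V$, and those of the second lie in its range. Apply Pythagoras' theorem.

(ii) We have $(Z-V)^T(Z-V)=Z^TZ-I\preceq\varepsilon I$ and $BZ=B(Z-V)$. ∎

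Theorem 5 and Lemma 6 already give a dense shared encoder. We can make it sparse without weakening the guarantee, using the following tool.

**Lemma 7 (Dual-set spectral-Frobenius sparsification; Boutsidis et al., 2014).** *Let $U\in\mathbb R^{d\times D}$ be orthonormal, let $F$ have $d$ columns, and let $D<r<d$. A deterministic polynomial-time algorithm finds $\Omega\in\mathbb R^{d\times r}$, whose columns are multiples of standard basis vectors, with $\sigma_D(U^T\Omega)\ge1-\sqrt{D/r}$ and $\|F\Omega\|_F\le\|F\|_F$.*

**Theorem 8 (Sparse encoder from angles).** *Let $H\in\mathbb R^{d\times p}$ be orthonormal, with $\sigma_k(V_i^TH)^2\ge1/(1+\varepsilon_i)$ and $\varepsilon_i>0$ for all $i$. Put $S=\sum_i(1+1/\varepsilon_i)$. In expected polynomial time one can find $\tilde H\in\mathbb R^{d\times p}$ of combined sparsity $O(pS)$ with $\ell(\tilde H,X^{(i)})\le(1+\varepsilon_i)\tau_i$ for all $i$.*

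The proof charges the error of sharing and the error of sparsifying to orthogonal parts of $E_i$.

*Proof.* Let $U$ be an orthonormal basis for the joint span of the columns of $H$, all $V_i$ and all $E_i^TE_iH$. It has $D\le(2m+1)p$ columns. Put $t=\lceil18pS\rceil$. If $d\le4D+t$, then $H$ itself will do, by Lemma 6. Assume otherwise.

Let $F_i=E_i(I-UU^T)$. Stack the matrices $\sqrt{1+1/\varepsilon_i}\,F_i/\|F_i\|_F$, omitting those with $F_i=0$, into a matrix $F$. Then $\|F\|_F^2\le S$. Apply Lemma 7 with $r=4D$, and set
$$\Pi=\Omega(U^T\Omega)^\dagger U^T,\qquad B=F(I-\Pi).$$
Then $U^T\Pi=U^T$ and $\|B\|_F\le3\|F\|_F$.

Sample $t$ row indices independently with probabilities $q_j=\|e_j^TH\|^2/p$. Let $\hat H$ be the average of the corresponding matrices $e_je_j^TH/q_j$. It is an unbiased estimate of $H$, and
$$\mathbb E\|B(\hat H-H)\|_F^2\le\frac1t\sum_{j:\,q_j>0}\frac{\|Be_j\|^2\|e_j^TH\|^2}{q_j}\le\frac{9pS}t\le\frac12 .$$
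Repeat until $\|B(\hat H-H)\|_F\le1$. Define
$$\Delta=(I-\Pi)(\hat H-H),\qquad \tilde H=H+\Delta=\hat H+\Pi(H-\hat H).$$
The matrix $\tilde H$ has at most $t+4D=O(pS)$ non-zero rows. Moreover $U^T\Delta=0$ and $\|F\Delta\|_F\le1$. Hence
$$E_i\Delta=F_i\Delta,\qquad (1+\varepsilon_i)\|F_i\Delta\|_F^2\le\varepsilon_i\|F_i\|_F^2 .$$

Let $G_i=V_i^TH$. By the choice of $U$, we have $V_i^T\tilde H=G_i$ and $(E_iH)^TE_i\Delta=0$. Therefore
$$\|E_i\tilde HG_i^\dagger\|_F^2=\|E_iHG_i^\dagger\|_F^2+\|F_i\Delta G_i^\dagger\|_F^2\le\varepsilon_i\|E_iUU^T\|_F^2+\varepsilon_i\|F_i\|_F^2=\varepsilon_i\tau_i .$$
For the first term we used Lemma 6(ii) on $E_iUU^T$, which annihilates $V_i$ and agrees with $E_i$ on $H$. Lemma 6(i), with $Z=\tilde HG_i^\dagger$ and $K=\{0\}$, finishes the proof. ∎

For equal tolerances, the maximization in Theorem 5 can be replaced by a local search.

> **Shared Linear Encoder Algorithm**
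>
> **Inputs:** $X^{(1)},\dots,X^{(m)}$; rank $k$; accuracy $0<\gamma<1$.
>
> **Output:** a sparse shared encoder with $k$ features.
>
> 1. Compute $V_1,\dots,V_m$. Draw a uniformly random orthonormal $H\in\mathbb R^{d\times k}$ with columns in their joint span.
> 2. While some $i$ has $\sigma_k(V_i^TH)<\sin\frac{(1-\gamma)\pi}{2m}$, form the rotation $H(t)$ towards $V_i$. Replace $H$ by the $H(t)$ that maximizes $\prod_j|\det V_j^TH(t)|$ over the multiples $t\in[0,2\pi]$ of $\frac{\gamma\pi}{2m}$.
> 3. Sparsify $H$ by Theorem 8, with $1+\varepsilon_i=\csc^2\frac{(1-\gamma)\pi}{2m}$, and return the result.

**Theorem 9 (Shared linear encoder).**

*(i) If positive tolerances satisfy (1), every input has an encoder with $k$ features, combined sparsity $O(mk+k/\min_i\varepsilon_i)$, and relative loss at most $1+\varepsilon_i$ on data set $i$.*

*(ii) The algorithm returns an encoder of combined sparsity $O(mk)$ whose relative losses are all at most $(1-\gamma)^{-2}\csc^2(\pi/2m)$. It makes at most $2mk\gamma^{-2}\ln(4mk)$ rotations in expectation, so its expected running time is polynomial in the input size and $1/\gamma$.*

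*Proof.* (i) Let $\alpha_i=\arctan\varepsilon_i^{-1/2}$, so that $\sin^2\alpha_i=1/(1+\varepsilon_i)$. Apply Theorems 5 and 8. By (1), at most one $\varepsilon_i$ is below $1$. Hence $S\le2m+1/\min_i\varepsilon_i$.

(ii) The loss bound follows from Theorem 8 and the concavity of the sine on $[0,\pi/2]$. In step 3 all $\varepsilon_i\ge1$, so $S\le2m$. It remains to count rotations.

Consider one rotation, with $\sigma_k(V_i^TH)=\sin\theta$, and let $f(t)=\prod_j\det V_j^TH(t)$. Each factor is linear in $h(t)$, so $f$ has degree at most $m$. Lemma 4 gives $f(-\theta)=0$. Put $x=\gamma\pi/4$. By Lemma 3,
$$|f(0)|\le\|f\|_\infty\sin(m\theta)\le\|f\|_\infty\cos2x .$$
Some grid point lies within $x/m$ of a maximizer of $|f|$, and there $|f|\ge\|f\|_\infty\cos x$. So the rotation multiplies $\prod_j|\det V_j^TH|$ by at least
$$\frac{\cos x}{\cos2x}\ge\frac1{\cos x}\ge e^{x^2/2}\ge e^{\gamma^2/4}.$$

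This product never exceeds $1$, so we only need to bound its starting value. Let $h_1,\dots,h_k$ be the initial columns. Then $|\det V_j^TH|$ is the product over $l$ of the distance from $V_j^Th_l$ to the span of $V_j^Th_1,\dots,V_j^Th_{l-1}$. That distance is at least $|w^Th_l|$, where $w$ is a unit vector in the range of $V_j$ orthogonal to $h_1,\dots,h_{l-1}$.

Given those columns, $h_l$ is uniform on the unit sphere of a space that contains $w$ and has dimension $\nu\le mk$. So
$$\mathbb E\ln(w^Th_l)^2=\mathbb E\ln\chi_1^2-\mathbb E\ln\chi_\nu^2\ge-\ln(4mk).$$
The logarithm of the starting product thus has mean at least $-\frac{mk}2\ln(4mk)$, and each rotation adds at least $\gamma^2/4$. ∎

**Comments.**

1. For a single data set, no finite sparsity attains the dense guarantee in the worst case. For two or more, $O(mk)$ variables attain it exactly.
2. One data set may be favored. It can have tolerance $\varepsilon<1$ while the others have tolerance $O(m^2/\varepsilon)$.

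### 2.3 Lower Bounds

For an orthogonal projector $P$ of rank $d-k$ and $0<\delta<1$, define the data set
$$X_P=P+\delta^{-1/2}(I-P).$$
Its rank-$k$ PCA loss is $d-k$. Enlarging the range of an encoder cannot increase its loss, so in lower bounds we may assume that $H$ has rank $p$.

**Lemma 10.** *Let $H$ have rank $p<d$, and let $N\in\mathbb R^{d\times(d-p)}$ be orthonormal with $N^TH=0$. Then $\ell(H,X_P)\ge\operatorname{tr}\big[(N^TPN+\delta I)^{-1}\big]$.*

*Proof.* The columns of $Y=X_P^{-1}N$ span the orthogonal complement of the range of $X_PH$. Hence
$$\ell(H,X_P)=\operatorname{tr}\big[X_PY(Y^TY)^{-1}Y^TX_P\big]=\operatorname{tr}\big[(N^TX_P^{-2}N)^{-1}\big].$$
Now use $X_P^{-2}\preceq P+\delta I$. ∎

**Theorem 11 (Lower bounds on loss and sparsity).** *Fix $k\ge1$ and positive tolerances.*

*(i) If (1) fails, there is an input with $d=k+1$ on which no encoder with $k$ features meets the tolerances.*

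*(ii) Meeting the tolerances on every input requires combined sparsity $\Omega(mk+k/\min_i\varepsilon_i)$.*

*Proof.* (i) Let $\alpha_i=\arctan\varepsilon_i^{-1/2}$, and choose $0<\beta_i<\alpha_i$ with $\sum_i\beta_i=\pi/2$. In a fixed plane of $\mathbb R^{k+1}$, cut a unit half-circle into arcs of lengths $2\beta_i$. Let $w_i$ be a unit vector in that plane perpendicular to the midpoint of arc $i$. Take $X^{(i)}=X_{w_iw_i^T}$.

For any encoder, $N$ is a single unit vector. Its projection onto the plane is a multiple of a point of some arc $i$, so $|w_i^TN|\le\sin\beta_i$. By Lemma 10, the relative loss on data set $i$ is at least $1/(\sin^2\beta_i+\delta)$. For small $\delta$ this exceeds $\csc^2\alpha_i=1+\varepsilon_i$.

(ii) Place copies of $\operatorname{diag}(L,\dots,L,1)$ on $m$ disjoint blocks of $k+1$ variables, one block per data set. An encoder with fewer than $mk$ non-zero rows has fewer than $k$ in some block. Its relative loss there is at least $L^2$, and $L$ is arbitrary.

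For the other term, Magdon-Ismail and Boutsidis (2015, Section 2.3) prove that relative loss $1+\varepsilon$ on a single data set requires combined sparsity $\Omega(k/\varepsilon)$ in the worst case. Take $m$ copies of their matrix. ∎

With $k$ features, every relative loss is at least $1$. So our algorithm is also an $O(m^2)$-approximation to the best shared encoder of the given input. The exponent is optimal unless P = NP.

**Theorem 12 (Hardness).** *Fix $0<\eta<2$ and let $p=k=1$. It is NP-hard to distinguish inputs on which some encoder has all relative losses at most $26$ from inputs on which every encoder has some relative loss at least $m^{2-\eta}$.*

*Proof.* Suppose a data set has two orthogonal rows, the first $L\ge1$ times as long as the second. Let $\phi$ be the angle between the first row and the projection of the encoder $h$ onto the row space. A direct calculation gives the relative loss
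$$\frac1{\cos^2\phi+L^{-2}\sin^2\phi}. \tag{2}$$
If the projection is zero, the relative loss is $1+L^2$.

We reduce from 2-coloring of 3-uniform hypergraphs, which is NP-complete (Lovász, 1973). Use a coordinate $h_j$ for each vertex and one further coordinate $h_0$. Form the following $g$ orthogonal pairs $(a,b)$:

- $(3e_j,\,2e_0)$ for each vertex $j$;
- $(2e_0,\,e_{j_1}+e_{j_2}+e_{j_3})$ for each edge $\{j_1,j_2,j_3\}$.

Let $M$ be a large integer. For each pair and each multiple $t\in[-1,1]$ of $1/M$, create a data set with rows $M(a-tb)$ and $t\|b\|^2a+\|a\|^2b$. These rows are orthogonal, they span the plane of $a$ and $b$, and $L=\Theta(M)$. There are $m=g(2M+1)$ data sets.

Suppose there is a proper coloring. Take $h_0=1$ and $h_j=\pm1$ according to color. For every data set, $|(a-tb)^Th|\ge1$ and $\|a-tb\|^2\le13$, and the projection of $h$ has squared norm at most $2$. So $\cos^2\phi\ge1/26$, and (2) is at most $26$.

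Suppose there is no proper coloring. Then every $h$ has $|a^Th|\le|b^Th|$ for some pair. Otherwise, $|h_j|>\frac23|h_0|$ for all vertices and $|h_{j_1}+h_{j_2}+h_{j_3}|<2|h_0|$ for all edges, so the signs of $h$ would be a proper coloring.

For that pair, either the projection of $h$ is zero, or $b^Th\neq0$ and some $t$ has $|(a-tb)^Th|\le|b^Th|/M$. In the second case $|\cos\phi|=O(1/M)$. Either way some relative loss is $\Omega(M^2)$. Take $M=g^c$ with $c=c(\eta)$ a large constant. The loss then exceeds $m^{2-\eta}$ for all large $g$. ∎

## 3 Shared Encoders with Extra Features

Extra features help in two ways. A small number of them reduce the price from order $m^2$ to order $m$, however large $k$ is. A larger number recover enough of each residual $E_i$ to cancel the cost of sharing.

### 3.1 A Few Extra Features

**Theorem 13.** *For $s\ge2$, every input has an encoder with $p=k+s$ features and combined sparsity $O(mp)$ whose relative losses are all at most*
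$$m\Big(1+\frac{m-1}{s-1}\Big).$$

*Proof.* If $d\le p$, keep every variable. Otherwise, let $H$ maximize $\prod_i\det(V_i^THH^TV_i)$ over orthonormal $H\in\mathbb R^{d\times p}$. The product is positive for generic $H$, so each $G_i=V_i^TH$ has rank $k$. Let $\Pi_i$ be the projector onto its $s$-dimensional kernel.

Fix a unit vector $y$ with $H^Ty=0$, and put
$$a_i=G_i^\dagger V_i^Ty,\qquad c_i=1+\|a_i\|^2,\qquad \hat G_i=[G_i,\ V_i^Ty].$$
For $x\in\mathbb R^p$, let $Q_x$ be the projector onto the range of $H+yx^T$. In the basis $[H,y]$, this range is the orthogonal complement of $w=(-x,1)$. By the matrix determinant lemma,
$$\det(V_i^TQ_xV_i)=\det(\hat G_i\hat G_i^T)\,\frac{\|P_{\ker\hat G_i}w\|^2}{\|w\|^2}.$$
The kernel of $\hat G_i$ is the orthogonal sum of $\ker G_i\times\{0\}$ and the line through $(-a_i,1)$. Therefore
$$\frac{\det(V_i^TQ_xV_i)}{\det(V_i^TQ_0V_i)}=\frac{(1+a_i^Tx)^2+c_i\|\Pi_ix\|^2}{1+\|x\|^2}.$$
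The logarithm of the right side is
$$2a_i^Tx+x^T(c_i\Pi_i-a_ia_i^T-I)x+O(\|x\|^3).$$
The sum of these logarithms is maximal at $x=0$, so
$$\sum_{j=1}^m(c_j\Pi_j-a_ja_j^T)\preceq mI. \tag{3}$$

Let $A=\sum_j\|a_j\|^2$. Take the trace of (3) over the sum of all the kernels, a space of dimension at most $ms$. This gives $s(m+A)-A\le m^2s$, that is,
$$A\le \frac{m(m-1)s}{s-1}.$$
Next take the trace over $\ker G_i$ alone. This gives $sc_i-A\le ms$. Hence, for every $i$ and every choice of $y$,
$$c_i\le m+\frac{m(m-1)}{s-1}.$$

If $\sigma_k(G_i)=\sin\theta<1$, choose $y$ as in Lemma 4. Then $\|a_i\|=\cot\theta$, so $c_i=\sigma_k(G_i)^{-2}$. Theorem 8 completes the proof. ∎

### 3.2 Matching Every PCA

> **Oversampled Shared Encoder Algorithm**
>
> **Inputs:** $X^{(1)},\dots,X^{(m)}$; rank $k$; number of features $p=k+s$.
>
> **Output:** a shared encoder $H\in\mathbb R^{d\times p}$.
>
> 1. Compute an orthonormal basis $U\in\mathbb R^{d\times D}$ for the joint span of $V_1,\dots,V_m$, so that $D\le mk$.
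> 2. Draw $\Gamma\in\mathbb R^{D\times p}$ with independent standard Gaussian entries, and return $H=U\Gamma$.

**Theorem 14.** *Let $0<\eta\le1/6$ and $s\ge4\eta^{-3}\ln(6m)$. With probability at least $1/2$, all relative losses of $H$ are at most*
$$\max\Big\{1,\ 1+e^{9\eta}\,\frac ks-e^{-5\eta}\,\frac s{mk}\Big\}.$$

*Proof.* If $D\le p$, the range of $H$ almost surely contains every $V_i$, and all relative losses are at most $1$. Assume $D>p$ and fix $i$. Work in the coordinates of $U$, with
$$V=U^TV_i,\qquad E=E_iU,\qquad T=\|E\|_F^2\le\tau_i .$$
Then $V$ is orthonormal and $EV=0$. Let $K=\operatorname{range}(\Gamma)\cap V^\perp$. For any $Z=\Gamma B$ with $V^TZ=I$, Lemma 6(i) gives
$$\ell(H,X^{(i)})\le\tau_i+\|EZ\|_F^2-\|EP_K\|_F^2. \tag{4}$$
We may assume $T>0$. Put $j=\lfloor\eta s\rfloor$, so that $j\ge\eta s/2$. We will use the fact that, for $\nu>2j$,
$$\mathbb E(\chi^2_\nu)^{-j}=\prod_{l=1}^j(\nu-2l)^{-1}\le(\nu-2j)^{-j}. \tag{5}$$

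*The positive term.* Let $[W_1,W_2]$ be an orthonormal basis of $V^\perp$ made of right singular vectors of $E$, with the top $j$ in $W_1$. Then $\|EW_2\|_2^2\le T/j$. The matrices $\Gamma_1=[V,W_1]^T\Gamma$ and $\Gamma_2=W_2^T\Gamma$ are independent and standard Gaussian. Let $B$ consist of the first $k$ columns of $\Gamma_1^\dagger$. Then
$$V^TZ=I,\qquad W_1^TZ=0,\qquad EZ=EW_2\Gamma_2B .$$

The norm of a column of $B$ is the inverse distance from one row of $\Gamma_1$ to the span of the others. Its square is therefore distributed as $1/\chi^2_{s-j+1}$. By (5) and Minkowski's inequality, $\|B\|_F^2$ has $L^j$ norm at most $k/(s-3j)\le e^{6\eta}k/s$. By Markov's inequality, $\|B\|_F^2\le e^{7\eta}k/s$ except with probability $e^{-\eta j}$.

Given $B$, the function $\Gamma_2\mapsto\|EW_2\Gamma_2B\|_F$ has mean at most $\sqrt T\|B\|_F$ and Lipschitz constant at most $\sqrt{T/j}\,\|B\|_F$. By Gaussian concentration, it is at most $(1+\eta)\sqrt T\|B\|_F$ except with probability $e^{-\eta^2j/2}$. Outside these two events,
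$$\|EZ\|_F^2\le e^{9\eta}\,\frac ks\,T .$$

*The negative term.* By rotation invariance, $K$ is a uniformly random $s$-dimensional subspace of $V^\perp$. For a unit vector $w\in V^\perp$, the product of $\|P_Kw\|^2$ with an independent $\chi^2_{D-k}$ variable has the law $\chi_s^2$. By (5) and Jensen's inequality,
$$\mathbb E\|P_Kw\|^{-2j}\le\Big(\frac D{s-2j}\Big)^j\le\Big(e^{4\eta}\,\frac{mk}s\Big)^j .$$
The ratio $\|EP_K\|_F^2/T$ is a convex combination of such variables $\|P_Kw\|^2$. By convexity, its $(-j)$th moment obeys the same bound. So, except with probability $e^{-\eta j}$,
$$\|EP_K\|_F^2\ge e^{-5\eta}\,\frac s{mk}\,T .$$

Substitute both estimates into (4) and use $0\le T\le\tau_i$. The failure probability for data set $i$ is at most $3e^{-\eta^3s/4}\le1/(2m)$. A union bound over $i$ finishes the proof. ∎

### 3.3 Lower Bounds on the Number of Features

**Theorem 15.**

*(i) For integers $q>s$ and $1\le m'\le m$ with $(m'-1)q\le k$,*
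$$\rho(k,k+s,m)\ge m'\Big(1-\frac sq\Big).$$

*(ii) For $k\le p<mk$,*
$$\rho(k,p,m)\ge1+\frac m{m-1}\Big(\frac kp-\frac p{mk}\Big).$$

*Proof.* (i) Let $d=k+q$. Since $m'q\le d$, there are mutually orthogonal projectors $P_1,\dots,P_{m'}$ of rank $q$. Use the data sets $X_{P_i}$, repeating one of them if $m'<m$.

In Lemma 10, $N$ has $q-s$ columns, so some $i$ has $\operatorname{tr}N^TP_iN\le(q-s)/m'$. By the arithmetic-harmonic mean inequality, the loss on that data set is at least $(q-s)/(1/m'+\delta)$. Divide by $\tau_i=q$ and let $\delta\to0$.

(ii) Let $d=mk$, let $Q_1,\dots,Q_m$ be mutually orthogonal projectors of rank $k$, and use the data sets $X_{I-Q_i}$. For some $i$, the matrix $N^TQ_iN$ has trace at least $(d-p)/m=k(1-p/d)$. Its rank is at most $k$.

The function $\psi(b)=(1+\delta-b)^{-1}-(1+\delta)^{-1}$ is convex and increasing on $[0,1]$, with $\psi(0)=0$. Apply Jensen's inequality to the non-zero eigenvalues of $N^TQ_iN$, padded with zeros to a list of length $k$. Lemma 10 then gives
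$$\ell(H,X_{I-Q_i})\ge\frac{d-p}{1+\delta}+k\,\psi\Big(1-\frac pd\Big).$$
As $\delta\to0$, the right side tends to $(d-p)(1+k/p)$. Divide by $\tau_i=(m-1)k$. ∎

**Corollary 16 (Features versus loss).**

*(i) For $s\ge m$, we have $\rho(k,k+s,m)=\Theta(\min\{m,1+k/s\})$, with absolute constants.*

*(ii) If $m/s\to0$ and $ms/k\to0$, then $\rho(k,k+s,m)=(1+o(1))m$.*

*(iii) For $\varepsilon\ge0$, let $p^*$ be the least $p$ with $\rho(k,p,m)\le1+\varepsilon$. Put*
$$x=\frac2{\varepsilon+\sqrt{\varepsilon^2+4/m}},\qquad \eta=\Big(\frac{4\ln(6m)}{kx}\Big)^{1/3}.$$
*Then $p^*\ge kx$, and $p^*\le k+\lceil e^{9\eta}kx\rceil$ if $\eta\le1/6$. In particular, for $\varepsilon=0$ and $m\to\infty$, uniformly in $k$,*
$$p^*=(1+o(1))\,k\sqrt m .$$

*Proof.* (i) Theorem 13 gives $\rho\le2m$. If $s\ge864\ln(6m)$, Theorem 14 with $\eta=1/6$ gives $\rho\le1+5k/s$. Otherwise $m<864\ln(6m)$, so $2m$ is bounded by an absolute constant.

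For the lower bound, use Theorem 15(i) twice. With $m'=1$ and $q\to\infty$, it gives $\rho\ge1$. With $q=2s$ and $m'=\min\{m,1+\lfloor k/(2s)\rfloor\}$, it gives $\rho\ge\frac12\min\{m,k/(2s)\}$.

(ii) Combine Theorem 13 with Theorem 15(i) for $m'=m$ and $q=\lfloor k/(m-1)\rfloor$.

(iii) The number $x\le\sqrt m$ solves $1/x-x/m=\varepsilon$, and the left side decreases in $x$. So Theorem 15(ii) rules out $p<kx$. For $s=\lceil e^{9\eta}kx\rceil$, the hypothesis of Theorem 14 holds, and its bound is at most $1+1/x-x/m=1+\varepsilon$. When $\varepsilon=0$, we have $x=\sqrt m$, and $\eta\to0$ as $m\to\infty$. ∎

**Comments.**

1. In part (iii), $kx$ is about $k/\varepsilon$ when $\varepsilon\gg1/\sqrt m$. Below that scale it stops growing and levels off at $k\sqrt m$.
2. Each decoder may use all $p$ features, as in Definition 1. The benchmark is always the rank-$k$ PCA of its own data set.

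## 4 Discussion

Unrelated data sets can share an encoder once each is allowed its own decoder. With $k$ features, condition (1) describes exactly what can be guaranteed. With about $k\sqrt m$ features, no data set does worse than with its own PCA.

Our bounds do not settle the range $1\le s<m$. There, for $k\ge2ms$, they place the price between $m/2$ and $O(m^2/s)$. We conjecture that one extra feature already gives $O(m)$. For $k=1$ this follows from the complex plank theorem of Ball (2001), by taking real and imaginary parts.

One may also ask about the average relative loss with $k$ features. For $k=1$, the strong polarization inequality of Martínez and Ortega-Moreno (see Galicer et al., 2026) gives an encoder with average at most $m$. We do not know whether the same holds for larger $k$.
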